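\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\OA}{\mathrm{OA}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}

\title{The number of factors obtainable by recoding the runs of a two level orthogonal array}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permutation symmetry of the linear programming relaxation of an orthogonal array defining integer linear program is a rule for rewriting runs that preserves strength. We ask how many factors such a rule can produce if it may give up strength. Let $m(k,T,t)$ be the largest $m$ for which one map $\{\pm1\}^k\to\{\pm1\}^m$, applied run by run, turns every array of strength $T$ into an array of strength $t$. We find $m(k,T,2)$ exactly. For fixed $T$ and $w=\lfloor T/t\rfloor$, we prove that $m(k,T,t)$ has order $k^w$ when $t=3$ and order $k^{\lceil 4w/3\rceil/2}$ when $t=4,5$. The latter order is attained by nonregular maps, and as far as we know it has not been attained by regular ones for general $w$. For higher strengths we bound the exponent between two values of the form $w/2+O(w/t)$ when $w\ge2$, and determine it in infinitely many cases.
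\end{abstract}

\section{Introduction}

An orthogonal array $\OA(N,k,2,t)$ is an $N\times k$ array with entries $\pm1$ in which any $t$ columns (factors) display all $2^t$ sign patterns in equally many rows (runs). The number $t$ is its \emph{strength}. Counting how often each point of $\{\pm1\}^k$ occurs as a run gives the \emph{frequency vector} of the array. These vectors are the solutions of an integer linear program (ILP), see Bulutoglu and Margot~\cite{BM}. The permutations of the $2^k$ variables that preserve the feasible set of its linear programming (LP) relaxation form a group $G^{\rm LP}$.

Arquette and Bulutoglu~\cite{AB} determined $G^{\rm LP}$ for strengths $1$ and $2$. At strength $2$ they found symmetries that replace main effects by interactions. Geyer, Bulutoglu, and Ryan~\cite{GBR} studied these symmetries for all even strengths, and they are used in current classifications~\cite{B26}. The proof in~\cite{AB} treats a symmetry as a list of $k$ vectors with entries $\pm1$ whose Hadamard products stay in the row space of the constraint matrix. Much of that proof is spent excluding vectors such as
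\begin{equation}\label{eq:half}
\tfrac12(\x_3+\x_4+\x_{2,3}-\x_{2,4}).
\end{equation}

We ask how long such a list can be when the new array is allowed a lower strength. Let $2\le t\le T<k$. Call a map $g:\{\pm1\}^k\to\{\pm1\}^m$ a \emph{$(T,t)$-recoding} if applying $g$ to each run of any $\OA(N,k,2,T)$, for any $N$, gives an $\OA(N,m,2,t)$. The bijective $(t,t)$-recodings are the elements of $G^{\rm LP}$. Let $m(k,T,t)$ be the largest $m$ for which a $(T,t)$-recoding exists. We have not seen this quantity studied. Our optimal recodings at strengths $4$ and $5$ are built from generalizations of the excluded vector (\ref{eq:half}).

There is a classical upper bound. BCH codes give arrays of strength $T$ with $O(k^{\lfloor T/2\rfloor})$ runs, so Rao's bound applied to their images gives
\begin{equation}\label{eq:naive}
m(k,T,t)=O\bigl(k^{\lfloor T/2\rfloor/\lfloor t/2\rfloor}\bigr),
\end{equation}
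see~\cite{HSS}. More is known about \emph{regular} recodings, in which each new factor is a product of old ones. For $t=2$ their maximum size is given by Kleitman's diameter theorem~\cite{Kl}. In general, a binary $k\times m$ matrix with at most $w$ ones per column, any $t$ columns of which are independent modulo $2$, gives a regular $(wt,t)$-recoding. Such linear maps are used to generate variables of limited independence, see~\cite{CP}.

Lefmann, Pudl\'ak, and Savick\'y~\cite{LPS} constructed such matrices with $\Omega(k^{tw/(2t-2)})$ columns for even $t$. They also proved the upper bound $O(k^{\lceil tw/(t-1)\rceil/2})$ when $t$ is a power of $2$. Naor and Verstra\"ete~\cite{NV} proved an upper bound with exponent $w/2+O(w/t)$. For $t=4$, Lefmann~\cite{Le} showed that the exponent $\lceil4w/3\rceil/2$ is attained over fields of odd characteristic, and left characteristic $2$ open. For $t=4$ and $w\ge4$, the best binary lower bound we know is $k^{2w/3}$ up to logarithmic factors~\cite{BHL,LPS}. The upper bounds in these papers concern linear maps only. For arbitrary maps whose outputs each read $w$ inputs, Mossel, Shpilka, and Trevisan~\cite{MST} studied the related problem of making all products of outputs nearly balanced.

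We work with J-characteristics. For a design $\mathbf D=(d_{ij})$ and a set $S$ of its factors, let $J_S=\sum_i\prod_{j\in S}d_{ij}$. Then $\mathbf D$ has strength $t$ exactly when $J_S=0$ for $1\le|S|\le t$, see~\cite{ST}.

\section{Preliminaries and the main results}

Write $[k]=\{1,\dots,k\}$, and identify vectors in $\mathbb R^{2^k}$ with functions on $\{\pm1\}^k$. All products of vectors are Hadamard products, and $\avg(\vv)$ is the mean of the entries of $\vv$. For $S\subseteq[k]$, let $\x_S$ be the product of the main effects $\x_j$ with $j\in S$. Every vector has a unique expansion
\[
\vv=\sum_{S\subseteq[k]}\hat\vv(S)\,\x_S,\qquad \hat\vv(S)=\avg(\vv\odot\x_S).
\]
We call $\hat\vv(S)$ the \emph{coefficient at $S$}. The \emph{degree} of $\vv$ is the largest $|S|$ with $\hat\vv(S)\neq0$. Let $\M$ have rows $\x_S^\top$ for $|S|\le T$, starting with $\x_\emptyset^\top=\mathbf 1^\top$. The $\OA(N,k,2,T)$ defining ILP of~\cite{AB} has constraints
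\[
\M\f=(N,0,\dots,0)^\top,\qquad \f\ge\mathbf 0,\qquad \f\in\mathbb Z^{2^k},
\]
and ${\rm Row}(\M)$ consists of the vectors of degree at most $T$.

Asymptotic notation refers to $k\to\infty$ with the other parameters fixed. We prove three theorems.

\begin{thm}\label{thm:two}
Let $2\le T<k$ and $u=\lfloor T/2\rfloor$. Then $m(k,T,2)=R-1$, where $R$ is Rao's bound
\[
R=\sum_{i=0}^{u}\binom ki\quad\text{for even }T,\qquad
R=2\sum_{i=0}^{u}\binom{k-1}i\quad\text{for odd }T.
\]
\end{thm}

\begin{thm}\label{thm:main}
Let $T\ge t$ and $w=\lfloor T/t\rfloor$. Then
\[
m(k,T,t)=\begin{cases}
\Theta(k^w)&\text{if }t=3,\\
\Theta\bigl(k^{\lceil4w/3\rceil/2}\bigr)&\text{if }t=4\text{ or }t=5.
\end{cases}
\]
\end{thm}

\begin{thm}\label{thm:high}
Let $T\ge t\ge4$, $w=\lfloor T/t\rfloor$ and $\ell=\lfloor t/2\rfloor$. If $w\ge2$, then
\[
m(k,T,t)=\Omega\bigl(k^{w/2+w/(4\ell-2)}\bigr)\quad\text{and}\quad
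m(k,T,t)=O\bigl(k^{w/2+\lceil w/4\rceil/\lfloor t/4\rfloor}\bigr).
\]
Moreover, $m(k,T,t)=\Theta(k^\alpha)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $w=1$, with $\alpha=1$;
\item[(ii)] $\ell$ is a power of $2$ and $2\ell-1$ divides $w$, with $\alpha=\ell w/(2\ell-1)$;
\item[(iii)] $w=2$ and $\ell\in\{3,5\}$, with $\alpha=1+1/\ell$;
\item[(iv)] $w=3$ and $\ell=3$, with $\alpha=2$.
\end{enumerate}
\end{thm}

All three proofs start from the next lemma, which extends Lemma 4 of~\cite{AB}. Write $\g_1,\dots,\g_m$ for the coordinates of a map $g$, and $\g_I$ for the product of the $\g_i$ with $i\in I$.

\begin{lem}\label{lem:row}
A map $g$ is a $(T,t)$-recoding if and only if $\g_I\in{\rm Row}(\M)$ and $\avg(\g_I)=0$ whenever $1\le|I|\le t$.
\end{lem}

\begin{proof}
If a design has frequency vector $\f$, then the J-characteristic of its image at $I$ is
\[
\g_I^\top\f=\sum_S\hat\g_I(S)\,\x_S^\top\f.
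\]
Under the stated conditions every term vanishes when the design has strength $T$. Conversely, $\mathbf 1$ and $\mathbf 1+\x_S$ with $|S|>T$ are frequency vectors of arrays of strength $T$. Substituting them gives $\hat\g_I(\emptyset)=0$ and then $\hat\g_I(S)=0$.
\end{proof}

The same proof applies to real vectors $\f$. Hence the recodings are also exactly the maps that carry the feasible set of one LP relaxation into that of the other.

\section{The proof of the strength two case}

The upper bound adapts the sign counting argument with which Huang, Klurman, and Pohoata~\cite{HKP} proved Kleitman's theorem. Let $u$ and $R$ be as in Theorem~\ref{thm:two}.

\begin{lem}\label{lem:sign}
Some vector $\phi$ orthogonal to ${\rm Row}(\M)$ has no zero entries and exactly $R$ negative entries.
\end{lem}

\begin{proof}
Let $|x|$ be the number of entries $-1$ in $x\in\{\pm1\}^k$, and put
\[
\phi(x)=(-1)^{|x|-u-1}\prod_{j=u+1}^{u+k-T-1}\bigl(j+\tfrac12-|x|\bigr).
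\]
This is $\x_{[k]}$ times a vector of degree at most $k-T-1$, so $\hat\phi(S)=0$ for $|S|\le T$. No entry is zero, and $\phi(x)>0$ for $u+1\le|x|\le u+k-T$. Outside this range the sign alternates with $|x|$. The number of negative entries is therefore
\[
\sum_{i\ge0}\binom k{u-2i}+\sum_{i\ge0}\binom k{T-u-1-2i}.
\]
This equals $R$, by Pascal's rule when $T$ is odd.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:two}}]
Let $g$ be a $(T,2)$-recoding. By Lemma~\ref{lem:row}, the span of $\mathbf 1,\g_1,\dots,\g_m$ has dimension $m+1$, and $\vv\odot\vv\in{\rm Row}(\M)$ for every $\vv$ in it. If $m+1>R$, then some nonzero $\vv$ in the span vanishes wherever $\phi$ is negative. This gives $\phi^\top(\vv\odot\vv)>0$, contrary to Lemma~\ref{lem:sign}.

For the lower bound, take the $\x_S$ with $S\ne\emptyset$ and $|S|\le u$ if $T$ is even. If $T$ is odd, take those with $S\neq\emptyset$ and $|S\setminus\{1\}|\le u$. These $R-1$ vectors satisfy the conditions of Lemma~\ref{lem:row}.
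\end{proof}

\section{The proof of the strength three, four and five cases}

We first reduce an arbitrary recoding to an object of the following kind.

\begin{defn}
Let $\ell\ge1$ and $w\ge0$. An \emph{$(\ell,w)$-system of width $h$} is a set of $\pm1$ vectors such that
\begin{enumerate}
\item[(a)] each member depends on at most $h$ factors;
\item[(b)] each member has a nonzero coefficient at some set of size at most $w$;
\item[(c)] for $1\le j\le\ell$, every product of $2j$ distinct members has mean zero.
\end{enumerate}
\end{defn}

The width is always bounded independently of $k$. We usually omit it and let implied constants depend on it. By (c), for each $j\le\ell$ the products of the $j$-element subsets of a system are pairwise orthogonal.

\begin{lem}\label{lem:bessel}
Let $\mathcal V$ be a set of pairwise orthogonal $\pm1$ vectors, each depending on at most $h$ factors. If each has a nonzero coefficient at some member of a family $\mathcal S$, then $|\mathcal V|\le4^h|\mathcal S|$. In particular, an $(\ell,w)$-system has $O(k^w)$ members.
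\end{lem}

\begin{proof}
Every coefficient is an integer multiple of $2^{-h}$. For each $S$, Bessel's inequality gives $\sum_{\vv\in\mathcal V}\hat\vv(S)^2\le1$. So at most $4^h$ of the vectors have a nonzero coefficient at $S$.
\end{proof}

Let $K_1,\dots,K_h$ be disjoint sets of factors, let $\E\subseteq K_1\times\dots\times K_h$, and let $p:\{\pm1\}^h\to\{\pm1\}$. We call the family of vectors
\[
\p_e(x)=p(x_{e_1},\dots,x_{e_h}),\qquad e\in\E,
\]
\emph{uniform}. The elements of $[h]$ are \emph{positions}. For $U\subseteq[h]$ put $e_U=\{e_j:j\in U\}$, so that $\hat\p_e(e_U)=\hat p(U)$. Our use of these families follows the delta-system method, see F\"uredi~\cite{Fu}.

\begin{lem}\label{lem:uniform}
Any set of $n$ vectors with entries $\pm1$, each depending on at most $h$ factors, contains a uniform family with $\Omega(n)$ members.
\end{lem}

\begin{proof}
Write each vector as $p(x_{e_1},\dots,x_{e_h})$ with $e_1,\dots,e_h$ distinct, adding unused factors if needed. Place the factors in $K_1,\dots,K_h$ independently and uniformly at random. For some placement, at least $n/h^h$ of the vectors have $e_j\in K_j$ for all $j$. There are only $2^{2^h}$ functions $p$, and we keep the most frequent one.
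\end{proof}

\begin{lem}\label{lem:product}
In a uniform family, let $\hat p(U)\ne0$. Suppose that $e^1,\dots,e^n\in\E$ agree at the positions in $C$ and differ pairwise at every other position. Then $\p_{e^1}\odot\dots\odot\p_{e^n}$ has degree at least $n|U\setminus C|$. If $n=2$, its coefficient at $e^1_{U\setminus C}\cup e^2_{U\setminus C}$ is positive.
\end{lem}

\begin{proof}
Write $p=\sum_{V\subseteq[h]\setminus C}c_V\,\x_V$, where each $c_V$ depends only on the positions in $C$. Then $c=c_{U\setminus C}$ is not the zero function. Expand the product in the factors outside $e^1_C$. Since the tuples share none of these factors, the interaction on $\bigcup_ie^i_{U\setminus C}$ is multiplied by exactly $c^n$, a nonzero function of the factors in $e^1_C$. This proves the first claim. For $n=2$ the stated coefficient is $\avg(c^2)>0$.
\end{proof}

\begin{lem}\label{lem:reduce}
If there is a $(T,t)$-recoding with $m$ coordinates, then there is a $(\lfloor t/2\rfloor,\lfloor T/t\rfloor)$-system of width $T2^T$ with $\Omega(m)$ members.
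\end{lem}

\begin{proof}
Nisan and Szegedy~\cite{NS} proved that a $\pm1$ function of degree at most $T$ depends on at most $h=T2^T$ variables. By Lemmas~\ref{lem:row} and~\ref{lem:uniform}, the coordinates contain a uniform family with $|\E|=\Omega(m)$.

Start with $C=\emptyset$. Whenever at least $|\E|/(th)$ tuples have the same entry at a position $j\notin C$, replace $\E$ by these tuples and add $j$ to $C$. This happens at most $h$ times. At the end $|\E|=\Omega(m)$, and all tuples agree on $C$.

Choose $U$ with $\hat p(U)\ne0$. We claim that $|U\setminus C|\le\lfloor T/t\rfloor$. This is clear if $C=[h]$. Otherwise, each tuple shares an entry outside $C$ with fewer than $|\E|/t$ tuples, itself included. So we can greedily choose $t$ tuples that differ pairwise at every position outside $C$. Lemmas~\ref{lem:row} and~\ref{lem:product} then give $t|U\setminus C|\le T$.

Now multiply every $\p_e$ by the interaction on $e_{U\cap C}$, which is the same for all $e$. The resulting vector has coefficient $\hat p(U)$ at $e_{U\setminus C}$. Products of an even number of members are unchanged, so (c) follows from Lemma~\ref{lem:row}.
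\end{proof}

Lemma~\ref{lem:product} lets us carry the pair counting argument of~\cite{FF,LPS} over to systems.

\begin{lem}\label{lem:four}
A $(2,w)$-system has $O(k^{\lceil4w/3\rceil/2})$ members.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:uniform} we may assume that the system is uniform, with $\hat p(U)\ne0$ and $|U|\le w$. Put $b=\lfloor2w/3\rfloor$, so that
\[
b\le w-b/2=\lceil4w/3\rceil/2.
\]
We may assume that $|\E|\ge2k^b$. Choose $D\subseteq U$ with $|D|\le b$ and $|U\setminus D|\le w-b$. Since $e_D$ takes at most $k^b$ values, convexity gives at least $|\E|^2/(4k^b)$ pairs $\{e,e'\}$ that agree on $D$. Their products $\p_e\odot\p_{e'}$ are pairwise orthogonal. By Lemma~\ref{lem:product}, each has a nonzero coefficient at a set of size at most $2(w-b)$. Lemma~\ref{lem:bessel} gives $|\E|^2/k^b=O(k^{2(w-b)})$, as required.
\end{proof}

We turn to constructions. In a \emph{$w$-partite hypergraph} the vertices are split into $w$ parts, and each edge has one vertex in each part. A \emph{signed cover} is a nonempty set of edges, each given a sign $\pm1$, such that at every vertex the signs of the edges through it sum to a multiple of $4$.

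The next construction uses the Gray map between $\mathbb Z_4$ and pairs of bits, as in~\cite{HKCSS}. Polynomials of the same form occur in Bell inequalities, see Mermin~\cite{Me}.

\begin{lem}\label{lem:gray}
Let $\HH$ be a $w$-partite hypergraph on at most $k/2$ vertices in which every signed cover has more than $t$ edges. If $T\ge wt$, then $m(k,T,t)\ge|\HH|$.
\end{lem}

\begin{proof}
Number the vertices $1,2,\dots$, and let ${\rm i}^2=-1$. For a vertex $v$ and an edge $e$ put
\[
z_v=\frac{x_{2v-1}+{\rm i}x_{2v}}{1+{\rm i}},\qquad z_e=\prod_{v\in e}z_v,\qquad
\g_e={\rm Re}\bigl((1+{\rm i})z_e\bigr).
\]
For uniformly random $x$, the $z_v$ are independent and uniform on $\{\pm1,\pm{\rm i}\}$. In particular $\g_e$ has entries $\pm1$. Its degree is at most $w$, so a product of at most $t$ such vectors lies in ${\rm Row}(\M)$. Also,
\[
\g_e=\tfrac{1+{\rm i}}2\,z_e+\tfrac{1-{\rm i}}2\,z_e^{-1}.
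\]
Hence the product over a nonempty set $I$ of edges is a linear combination of the functions $\prod_{e\in I}z_e^{\pm1}$. Such a function has mean zero unless its exponents make $I$ a signed cover. Now apply Lemma~\ref{lem:row}.
\end{proof}

For the edge $\{1,2\}$ this vector is $\frac12(\x_{1,3}+\x_{1,4}+\x_{2,3}-\x_{2,4})$, and setting $x_1=1$ gives (\ref{eq:half}).

Suppose that a signed cover has $n_+$ positive and $n_-$ negative edges. Summing over the vertices of one part gives $n_+\equiv n_-\pmod4$. The types $(n_+,n_-)=(1,1)$ and $(4,0)$ would force the edges to coincide. So, after possibly reversing all signs, a signed cover with at most seven edges has type
\begin{equation}\label{eq:types}
(2,2),\quad(3,3)\quad\text{or}\quad(5,1).
\end{equation}
In the first two types, each vertex lies in equally many positive and negative edges.

The next lemma avoids type $(2,2)$. It also follows from the theorem of Frankl and F\"uredi~\cite{FF} on union-free families. We give a short direct proof.

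\begin{lem}\label{lem:sidon}
Fix $w\ge2$. For large primes $q$ there is a set $\HH\subseteq\mathbb F_q^w$ of size $\Omega(q^{\lceil4w/3\rceil/2})$ that contains no distinct $e^1,e^2,e^3,e^4$ with $\{e^1_j,e^2_j\}=\{e^3_j,e^4_j\}$ as multisets for every $j$.
\end{lem}

\begin{proof}
Put $b=\lfloor2w/3\rfloor$, so that $w-b-1\le b/2$. Let $\mathbf H$ be a $b\times w$ Vandermonde matrix over $\mathbb F_q$ with distinct nodes. Any $b$ of its columns are independent.

A \emph{Sidon set} is a set in which the sum of two elements, possibly equal, determines them up to order. The integers from $0$ to $n-1$ contain a Sidon set of size $\Theta(\sqrt n)$~\cite{ET}. Take $n=\lfloor q/2\rfloor^b$ and write its elements in base $\lfloor q/2\rfloor$. Two digits sum to less than $q$, so the digit vectors form a Sidon set in $\mathbb F_q^b$, of density $\delta=\Theta(q^{-b/2})$. Let $\Sigma$ be its image under a uniformly random invertible affine map. Then $\Sigma$ is a Sidon set, and $\HH_0=\{e:\mathbf He\in\Sigma\}$ has exactly $\delta q^w=\Theta(q^{w-b/2})$ elements.

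Call two distinct words \emph{close} if they differ in at most $w-b-1$ positions. Close words have different images under $\mathbf H$, so both lie in $\HH_0$ with probability at most $\delta^2$. The expected number of close pairs in $\HH_0$ is thus $O(\delta^2q^wq^{w-b-1})=O(|\HH_0|)$. Fix $\Sigma$ with at most this many close pairs. By Tur\'an's theorem, some $\HH\subseteq\HH_0$ of size $\Omega(|\HH_0|)$ has no close pair.

Suppose that $\HH$ contains four words as in the statement. Then $\mathbf He^1+\mathbf He^2=\mathbf He^3+\mathbf He^4$, so we may assume that $\mathbf He^1=\mathbf He^3$. Hence $e^1$ and $e^3$ differ in at least $b+1$ positions. At each of these, $e^1$ agrees with $e^4$. So $e^1$ and $e^4$ are close, a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
The upper bounds follow from Lemma~\ref{lem:reduce}, together with Lemma~\ref{lem:bessel} for $t=3$ and Lemma~\ref{lem:four} for $t=4,5$.

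For $w=1$ the identity map gives the lower bounds, so let $w\ge2$. Choose a prime $q=\Theta(k)$ with $wq\le k/2$, and regard the words of $\mathbb F_q^w$ as edges of a $w$-partite hypergraph. By (\ref{eq:types}), every signed cover has at least four edges. So for $t=3$, Lemma~\ref{lem:gray} applies to all $q^w$ words. For $t=4,5$ only type $(2,2)$ must be avoided, and Lemma~\ref{lem:gray} applies to the set in Lemma~\ref{lem:sidon}.
\end{proof}

\section{The proof of the higher strength case}

We begin by extending the repeated pairing argument of~\cite{LPS} to systems.

\begin{lem}\label{lem:pairs}
In a uniform $(\ell,w)$-system with $\ell\ge2$, let $\hat p(U)\ne0$. Take disjoint pairs $\{e,e'\}$ of tuples, each differing in at most $a$ positions of $U$. Then the products $\p_e\odot\p_{e'}$ are distinct and form a $(\lfloor\ell/2\rfloor,2a)$-system.
\end{lem}

\begin{proof}
The width at most doubles, and (b) follows from Lemma~\ref{lem:product}. For $1\le j\le\lfloor\ell/2\rfloor$, a product of $2j$ new vectors is a product of $4j\le2\ell$ distinct old ones. This gives (c), and the case $j=1$ gives distinctness.
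\end{proof}

\begin{lem}\label{lem:power}
If $\ell$ is a power of $2$, then an $(\ell,w)$-system has $O(k^b)$ members, where $b=\lceil\ell w/(2\ell-1)\rceil$.
\end{lem}

\begin{proof}
The case $\ell=1$ is Lemma~\ref{lem:bessel}. For $\ell\ge2$, pass to a uniform system with $\hat p(U)\ne0$ and $|U|\le w$. Choose $D\subseteq U$ with $|D|\le b$ and $|U\setminus D|\le w-b$. All but at most $k^b$ tuples can be grouped into disjoint pairs that agree on $D$. By Lemma~\ref{lem:pairs}, these give an $(\ell/2,2(w-b))$-system. Since $\ell(w-b)/(\ell-1)\le b$, it has $O(k^b)$ members by induction.
\end{proof}

The remaining upper bounds come from counting paths, as in the Moore bound for graphs of large girth. Fix a uniform family and sets of positions $A,B$. Call $Q\subseteq[h]$ \emph{rigid} if a tuple $e\in\E$ is determined by $e_{Q\cup A}$ and is also determined by $e_{Q\cup B}$. For example, $[h]$ is rigid. Call a sequence $e^1,\dots,e^\ell$ in $\E$ \emph{fresh} if, for every rigid $Q$ and every $i\ge2$, the set $e^i_Q$ contains a factor that occurs in no earlier tuple. The \emph{product} of the sequence is $\p_{e^1}\odot\dots\odot\p_{e^\ell}$.

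\begin{lem}\label{lem:paths}
Let $\hat p(A\cup B)\ne0$ and $|A|,|B|\le a$. Suppose that the product of each fresh sequence of length $\ell$ is orthogonal to the products of all but $O(1)$ such sequences. Then $|\E|=O(k^{a+a/\ell})$.
\end{lem}

\begin{proof}
(Step 1: passing to a subfamily) We maintain a set $\E_0\subseteq\E$ of size $n=\Omega(|\E|)$ and sets $A'\supseteq A$, $B'\supseteq B$ such that, on $\E_0$, $e_A$ determines $e_{A'}$ and $e_B$ determines $e_{B'}$. Initially $\E_0=\E$, $A'=A$ and $B'=B$.

We delete tuples from $\E_0$ as follows. An \emph{$A$-class} is a nonempty set consisting of all remaining tuples with a given $e_A$. It is \emph{small} if it has fewer than $n/(8k^a)$ tuples. It is \emph{concentrated} if at least a fraction $1/(2\ell h)$ of its tuples share an entry at some position outside $A'$. Define the same terms for $B$, using $B'$. Delete small or concentrated classes, one at a time, until there are none. Each value of $e_A$ or $e_B$ causes at most one deletion, so small classes account for at most $n/4$ tuples.

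If fewer than $n/4$ tuples remain, then concentrated classes of one kind, say $A$, account for at least $n/4$ tuples. From each of these classes take the tuples with the shared entry, and keep those whose shared entry is at the most frequent position $j$. This gives at least $n/(8\ell h^2)$ tuples on which $e_A$ determines $e_j$. Make them the new $\E_0$, add $j$ to $A'$, and start again.

There are at most $2h$ restarts. So we reach a set $\E'$ of at least $n/4=\Omega(|\E|)$ tuples with no small or concentrated class. If $A'$ or $B'$ contains a rigid set, then $e_A$ or $e_B$ determines $e$ on $\E'$. In that case $|\E'|\le k^a$ and we are done. Assume from now on that neither does.

(Step 2: building sequences) Choose any $e^1\in\E'$. For odd $i$, choose $e^{i+1}$ in the $B$-class of $e^i$ so that it differs from all earlier tuples at every position outside $B'$. For even $i$, do the same with $A$ and $A'$. No class is concentrated, so each step excludes less than half of a class. We obtain at least
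\begin{equation}\label{eq:count}
\frac n4\left(\frac n{16k^a}\right)^{\ell-1}
\end{equation}
sequences of length $\ell$. They are fresh, because every rigid set has a position outside $A'$ and a position outside $B'$.

(Step 3: finding a nonzero coefficient) Fix one of these sequences. All its tuples agree on $C=A'\cap B'$. Put $Y_0=e^1_{A'\setminus C}$. For $i\ge1$, put $Y_i=e^i_{B'\setminus C}$ if $i$ is odd and $Y_i=e^i_{A'\setminus C}$ if $i$ is even. The sets $e^1_C,Y_0,\dots,Y_\ell$ are disjoint. The tuple $e^i$ consists of $e^1_C$, $Y_{i-1}$, $Y_i$ and factors that occur in no other tuple of the sequence.

For each setting $\xi$ of the positions in $C$, define a matrix $\mathbf P_\xi$. Its rows are indexed by the settings of $A'\setminus C$ and its columns by the settings of $B'\setminus C$. Each entry is the mean of $p$ over the positions outside $A'\cup B'$. Since $\hat p(A\cup B)\ne0$, some $\mathbf P_\xi$ is nonzero.

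Average the product of the sequence over all factors outside $Y=e^1_C\cup Y_0\cup Y_\ell$. When $e^1_C$ is set to $\xi$, the result, viewed as a matrix indexed by the settings of $Y_0$ and $Y_\ell$, is a positive multiple of
\[
\mathbf P_\xi\mathbf P_\xi^\top\mathbf P_\xi\mathbf P_\xi^\top\cdots\qquad(\ell\text{ terms}).
\]
The nonzero singular values of this matrix are the $\ell$th powers of those of $\mathbf P_\xi$. So the average is not identically zero, and the product has a nonzero coefficient at a subset of $Y$.

The set $Y$ is determined by $e^1_A$ together with $e^\ell_B$ for odd $\ell$, or $e^\ell_A$ for even $\ell$. Hence only $O(k^{2a})$ subsets arise. By hypothesis, a constant fraction of the sequences have pairwise orthogonal products. Lemma~\ref{lem:bessel} now shows that (\ref{eq:count}) is $O(k^{2a})$. Thus $n^\ell=O(k^{a(\ell+1)})$.
\end{proof}

\begin{lem}\label{lem:even}
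An $(\ell,2a)$-system has $O(k^{a+a/\ell})$ members.
\end{lem}

\begin{proof}
Pass to a uniform system with $\hat p(U)\ne0$ and $|U|\le2a$, and split $U$ into sets $A,B$ of size at most $a$. The terms of a fresh sequence are distinct. So two fresh sequences have orthogonal products unless one is a reordering of the other. Apply Lemma~\ref{lem:paths}.
\end{proof}

For general $w$ we count paths of pairs of tuples. The idea of passing to a graph formed from pairs is due to Naor and Verstra\"ete~\cite{NV}.

\begin{lem}\label{lem:general}
Let $\ell,w\ge2$, $a=\lceil w/4\rceil$ and $r=\lfloor\ell/2\rfloor$. Then an $(\ell,w)$-system has $O(k^{w/2+a/r})$ members.
\end{lem}

\begin{proof}
Put $b=w-2a$, so that $0\le b\le w/2$ and $a\le w/2$. Pass to a uniform system with $\hat p(U)\ne0$ and $|U|\le w$. Partition $U$ into sets $A,B,D$ with $|A|,|B|\le a$ and $|D|\le b$.

Take a maximal collection of disjoint pairs of tuples, each agreeing on $A\cup D$ or on $B\cup D$. By Lemmas~\ref{lem:pairs} and~\ref{lem:even} it has $O(k^{a+a/r})$ pairs. It remains to bound the set $\E_1$ of unpaired tuples. By maximality, a tuple in $\E_1$ is determined by $e_{A\cup D}$ and also by $e_{B\cup D}$. We may assume that $|\E_1|\ge2k^b$.

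There are $\Omega(|\E_1|^2/k^b)$ ordered pairs $(e,e')$ of distinct tuples in $\E_1$ that agree on $D$. A constant fraction of them have the same set $C\supseteq D$ of positions of agreement. For each $j\notin C$, split $K_j$ in two at random. Keep the pairs with $e_j$ in the first part and $e'_j$ in the second for all such $j$. For some splitting, a constant fraction are kept.

List each kept pair as one tuple, consisting of $e$ followed by the entries of $e'$ outside $C$. The vectors $\p_e\odot\p_{e'}$ then form a uniform family. Let $A^*$ consist of both copies of $A\setminus C$, and let $B^*$ consist of both copies of $B\setminus C$. These sets have size at most $2a$. By Lemma~\ref{lem:product}, the coefficient at $A^*\cup B^*$ is nonzero.

The positions holding $e$ form a rigid set with respect to $A^*,B^*$. Indeed, $e$ and the entries at $A^*$ determine $e'_{A\cup D}$ and hence $e'$, and the same holds for $B^*$. By symmetry, the positions holding $e'$, including those in $C$, form a rigid set. So a fresh sequence of $r$ pairs involves $2r\le\ell$ distinct members of the original system. Two such sequences have orthogonal products unless they involve the same members. Lemma~\ref{lem:paths} gives $|\E_1|^2/k^b=O(k^{2a+2a/r})$, that is, $|\E_1|=O(k^{w/2+a/r})$.
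\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:high}}]
By Lemma~\ref{lem:reduce}, it suffices to prove the upper bounds for $(\ell,w)$-systems. The general bound is Lemma~\ref{lem:general}, since $\lfloor\ell/2\rfloor=\lfloor t/4\rfloor$. The bounds in (i)--(iv) follow from Lemmas~\ref{lem:bessel}, \ref{lem:power}, \ref{lem:even} and~\ref{lem:four}, respectively.

The general lower bound is that of~\cite{LPS}, and we include the argument. An \emph{even cover} is a nonempty set of edges that contains each vertex an even number of times. By Lemma~\ref{lem:row}, a $w$-partite hypergraph on $[k]$ with no even cover of size at most $t$ gives a recoding with coordinates $\x_e$. In such a hypergraph every even cover has even size, at least $4$.

Take parts of size $q=\lfloor k/w\rfloor$. An even cover of size $2j$ uses at most $j$ vertices of each part, so there are $O(q^{jw})$ of them. Keep each of the $q^w$ edges independently with probability $\varepsilon q^{-w(\ell-1)/(2\ell-1)}$. The expected number of edges is $\varepsilon q^{\ell w/(2\ell-1)}$. For $2\le j\le\ell$, the expected number of even covers of size $2j$ is $O(\varepsilon^{2j}q^{jw/(2\ell-1)})$. Take a small fixed $\varepsilon$ and delete one edge from each such cover. For some outcome, $\Omega(k^{\ell w/(2\ell-1)})$ edges remain. This proves the general lower bound and completes (ii).

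The identity map gives the lower bound in (i). For (iii), Benson~\cite{Be} constructed bipartite graphs of girth $2\ell+2$ on at most $k$ vertices with $\Omega(k^{1+1/\ell})$ edges, for $\ell=3,5$. Every even cover in a graph contains a cycle, so these graphs give regular recodings.

For (iv), we use a theorem of Gishboliner and Shapira~\cite{GS}. There are $3$-uniform hypergraphs with $n$ vertices and $\Omega(n^2)$ edges in which any two edges share at most one vertex and which contain no $3\times3$ grid. Such a grid consists of three disjoint edges and three further disjoint edges, each meeting all of the first three. Take $n=\lfloor k/2\rfloor$, and use a random partition to obtain a $3$-partite subhypergraph with $\Omega(n^2)$ edges. By Lemma~\ref{lem:gray}, it suffices to exclude the types in (\ref{eq:types}).

In types $(2,2)$ and $(3,3)$, each vertex of a positive edge lies in a negative edge, and no negative edge contains two of these vertices. So the type is $(3,3)$, and each covered vertex lies in exactly one edge of each sign. This is a grid. In type $(5,1)$, the vertex of the negative edge in a given part lies in one or five positive edges. Every other vertex of that part lies in zero or four. So at least four positive edges agree in each part, and at least three agree in the first two parts. This is also impossible.
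\end{proof}

\section{The significance of the results and future research}

Theorems~\ref{thm:two} and~\ref{thm:main} give the order of growth of $m(k,T,t)$ for every $T$ and every $t\le5$. The exponent depends on $T$ only through $\lfloor T/t\rfloor$. For $t=4$ it takes the values $1,\frac32,2,3,\frac72,4,\dots$, starting at $T=4,8,12,16,20,24,\dots$, respectively. For large $t$ and $T\ge2t$, Theorem~\ref{thm:high} shows that the exponent is close to $\frac12\lfloor T/t\rfloor$, whereas (\ref{eq:naive}) allows about $T/t$.

Vectors of the form (\ref{eq:half}) contribute no strength $2$ symmetries when $k\ge4$~\cite{AB}, but their generalizations are useful once the strength may drop. For example, they turn every array of strength $16$ with $k$ factors into an array of strength $4$ with $\Theta(k^3)$ factors, which is optimal. The largest regular recodings we know give $k^{8/3}$ factors up to a logarithmic term. We have not proved that regular recodings must have smaller order, and we propose this as an open problem.

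For $t\ge6$ we have not determined the exponent in general. When $t=6$ and $w=4$, Theorem~\ref{thm:high} and Lemma~\ref{lem:even} place it between $12/5$ and $8/3$. When $w=2$, the bound $O(k^{1+1/\ell})$ from Lemma~\ref{lem:even} is sharp for every $\ell$ for which there are graphs of girth greater than $2\ell$ with that many edges, as in Erd\H{o}s's girth conjecture. It would also be interesting to find the leading constant for $t=3$ and to treat more than two levels.

\end{document}
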